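# Blind Denoising of Images with Connected Regions of Arbitrary Shape

Claude

*Autonomous unpublished manuscript*

**Abstract**

When edges are as dense as the pixels themselves, image details are hard to tell from noise, especially if the noise distribution is unknown. This paper shows that, in two dimensions, connectedness of the regions is enough to separate the two. We consider an $n\times n$ image made of at most $P$ regions, each connected on the pixel grid and otherwise of arbitrary shape, with Lipschitz intensity within regions and additive i.i.d. noise. By Euler's formula, all but $2P$ of its $2\times2$ blocks split into at most two clusters. As a result, the squared modulus of the noise characteristic function is close to the larger root of an observable quadratic equation. At each fixed nonzero frequency, this root attains the minimax mean squared error, of order $\max(P,n)/n^2$, for all $3\le P\le n^2$. For bounded intensities, and noise densities satisfying fourth-moment and bounded-variation conditions, we then construct a clustering denoiser that is not given the noise law. Its excess risk over the best filter of a given range, chosen with knowledge of both the true image and the noise law, is bounded by a power of $\max(P,n)/n^2$. Uniformly vanishing excess risk is possible if and only if $P=o(n^2)$. For Gaussian noise with unknown standard deviation in $[1/2,2]$, $3\le P\le n$ and a sufficiently large fixed range, the minimax excess risk is exactly of order $1/n$.

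*Key Words:* Blind denoising, clustering, edge structures, Euler's formula, jump regression analysis, minimax rate, noise estimation.

## 1 Introduction

In a low-resolution image of a fingerprint or of brain foldings, most pixels lie on or next to an edge. Mukherjee and Qiu (2015) proposed to denoise such images by clustering the intensities in each neighborhood into two groups, which avoids any description of the edge curves. Their model has finitely many connected regions and i.i.d. errors. They argue that two groups suffice because three regions seldom meet, and they apply the method to several noise distributions. Their theory, however, concerns Gaussian errors and a fixed image seen at increasing resolution, so that edges occupy a vanishing share of the pixels. The motivating question remains: if edges may be everywhere and the noise law is unknown, can details be told from noise, and how accurately?

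Several lines of work bear on this question. Universal denoisers match the best sliding-window filter on every image, but need the noise law (Weissman et al. 2005, Sivaramakrishnan and Weissman 2008). Without it this goal is in general unattainable. Gemelos et al. (2006) therefore use a worst-case criterion, and Frey et al. (2026) treat i.i.d. sequences. Self-supervised methods need less knowledge of the noise, but they ignore the central pixel (Batson and Royer 2019) or constrain its influence (Tachella et al. 2024), and in general fall short of the optimal filter.

The noise law can be learned from replicates (Kotlarski 1967) or from a large flat patch (Langovoy et al. 2013), neither of which is available here. The closest identifiability result is that of Gassiat et al. (2022). They separate a light-tailed multivariate signal from unknown noise under a dependence condition, and estimate the signal density at logarithmic rates. For the variance alone, the parametric rate is available for one-dimensional step functions whose segments have length at least two (Hao et al. 2021; see also Müller and Stadtmüller 1999). For arbitrary bounded signals the rate is logarithmic even with Gaussian noise (Kotekal 2024). Shen (2026) also studies estimation of a noise level from a single sample.

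In this paper we answer the question using no geometric assumption besides connectedness on the pixel grid. In the plane, the rarity of places where three regions meet follows from Euler's formula. This yields closed-form estimators of the noise variance and of the modulus of the noise characteristic function. A second planar fact, that a simple curve turns left about as often as right, supplies the missing phase information. Together they allow us to remove the selection bias from cluster averages. We also prove matching lower bounds for the modulus and, when $3\le P\le n$, for the variance and for the excess risk under Gaussian noise against filters of large enough range. These rest on two random images, each with three connected regions, whose covariances differ by white noise away from the border.

As an illustration, take two interlocking combs whose teeth are one pixel wide. There are only two regions, yet every $2\times2$ block meets an edge. There is no flat patch, and residuals from local averaging overestimate the noise however large the image is. The bounds below hold uniformly over this image and all other mazes with the same number of regions.

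Section 2 describes the method, Section 3 states the results, and Section 4 discusses their limits. All proofs are in the Appendix.

## 2 Proposed Methodology

### 2.1 The underlying regression model

Let $\Omega=\{1,\dots,n\}^2$ with $n\ge2$. We observe
$$\xi_u=f_u+\varepsilon_u,\qquad u\in\Omega,$$
where the $\varepsilon_u$ are i.i.d. with mean 0, variance $\sigma^2$ and characteristic function $\phi$. Two pixels are *adjacent* if they share a side, and connectedness refers to this relation. Distances are in the maximum norm.

For $1\le P\le n^2$, let $\mathcal F^*(P,L)$ be the set of real arrays $f$ for which $\Omega$ has a partition into at most $P$ connected regions, with $|f_u-f_v|\le L/n$ for adjacent $u,v$ in the same region. Let $\mathcal F(P,L)$ be its subset with values in $[0,1]$. Nothing is assumed about the lengths of the edges or the sizes of the jumps. Put
$$\delta=\sqrt{\max(P,n)}\big/n .$$

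Fix an integer $r\ge1$ with $n>2r$. Let $O(u)$ be the square window of radius $r$ around $u$, wrapped around at the border. It has $d=(2r+1)^2$ pixels. A *filter of range $r$* estimates $f_u$ by a measurable function of $\xi_{O(u)}$, where the function may depend on $u$ modulo $r$. This covers every sliding-window rule of radius $r$, continuous or not, as well as blockwise rules. Define
$$R(\widehat f)=\frac1{n^2}\sum_u E(\widehat f_u-f_u)^2,\qquad \mathcal E_r(\widehat f)=R(\widehat f)-\inf_\eta R(\eta),$$
where the infimum is over filters of range $r$. The excess risk $\mathcal E_r$ thus compares $\widehat f$ with an oracle that knows both $f$ and the error law.

### 2.2 Estimating the noise from two-cluster blocks

Label the pixels of each $2\times2$ block $1,2,3,4$ in cyclic order, and write $\langle\cdot\rangle$ for the average over the $(n-1)^2$ blocks. Let $M=\xi_1-\xi_2+\xi_3-\xi_4$, and let $\bar\xi$ be the block mean. Define $m$ and $\bar f$ from $f$ in the same way. Put $c_{jl}=1$ for the four adjacent pairs and $c_{jl}=-1$ for the two diagonal pairs.

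Suppose a block is constant, or consists of two connected clusters of constant intensity. Then
$$\sum_{j<l}c_{jl}\cos s(f_j-f_l)=1+\cos sm .\tag{1}$$
Indeed, both sides equal 2 for a constant block and for a split into two pairs. Both equal $1+\cos sJ$ if one pixel differs from the other three by $J$.

Let $\rho(s)=|\phi(s)|^2$, $\gamma(s)=\langle\cos sm\rangle$, and
$$T_1(s)=\Big\langle\sum_{j<l}c_{jl}\cos s(\xi_j-\xi_l)\Big\rangle,\qquad T_2(s)=\langle\cos sM\rangle .$$
If (1) holds in most blocks, then $T_1\approx\rho+\rho\gamma$ and $T_2\approx\rho\cdot\rho\gamma$. Since $\gamma\le1$, we estimate $\rho$ by the larger root of $x^2-T_1x+T_2$:
$$\widehat\rho=\tfrac12\Big\{T_1+\sqrt{(T_1^2-4T_2)_+}\Big\},\quad\text{truncated to }[0,1].\tag{2}$$
Similarly, with $V_1=\langle M^2\rangle$ and $V_2=\langle(\xi_1-\xi_2)(\xi_2-\xi_3)(\xi_3-\xi_4)(\xi_4-\xi_1)\rangle$, let
$$\widehat\sigma^2=\tfrac14\Big\{V_1-\sqrt{(V_1^2-8V_2)_+}\Big\}.\tag{3}$$

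Asymmetric noise also requires phase information. Let $\psi(s)=E\varepsilon e^{is\varepsilon}=-i\phi'(s)$ and $\Psi=\rho\psi\bar\phi$. Define
$$T_3(s)=\Big\langle\sum_{j<l}c_{jl}\frac{\xi_j+\xi_l}2\cos s(\xi_j-\xi_l)\Big\rangle,\qquad T_4(s)=\langle\bar\xi\cos sM\rangle,$$
and, for a step $h>0$,
$$\widehat\Psi=\widehat\rho\,T_3-T_4-\widehat\rho^{\,2}\langle\bar\xi\rangle-i\,\widehat\rho\,\frac{\widehat\rho(\cdot+h)-\widehat\rho(\cdot-h)}{4h}.\tag{4}$$

### 2.3 Proposed image denoising procedure

The average of the observations in a cluster is biased, because the noise helps to decide who belongs to the cluster. For a known noise law, such a bias can be removed by a convolution with Fourier multiplier $\psi/\phi=\Psi/\rho^2$ (Raphan and Simoncelli 2011, extending Stein 1981). We use the estimated kernel
$$\widehat K(t)=\frac1{2\pi}\int_{-b}^b e^{-ist}\frac{\widehat\Psi(s)}{\max(\widehat\rho(s),\lambda)^2}\,ds,\tag{5}$$
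which is real. Let $\xi^{u\to t}$ denote $\xi$ with $\xi_u$ replaced by $t$. For a bounded function $g$ of the observed image, our substitute for the unobservable $f_ug(\xi)$ is
$$\mathcal S_ug=\xi_ug(\xi)-\int_{-a}^a\widehat K(t-\xi_u)\,g(\xi^{u\to t})\,dt .$$

**Blind Clustering Procedure**

**Step 1:** Compute $\widehat K$ from (2), (4) and (5).

**Step 2:** Divide $[-G,G)$ into bins of length $1/G$, and let the rest of the line be one more bin. Put two pixels in the same cluster if they agree modulo $r$ and their windows fall, entry by entry, in the same bins. Let $g_{u,c}(\xi)$ be the indicator that $u$ is in cluster $c$.

**Step 3:** Give each pixel of cluster $c$ the value $\sum_u\mathcal S_ug_{u,c}\big/\sum_ug_{u,c}(\xi)$, truncated to $[0,1]$.

The same device estimates the risk of any other denoiser $D$, local or not:
$$\widehat R(D)=\frac1{n^2}\sum_u\big\{D_u(\xi)^2-2\mathcal S_uD_u+\xi_u^2\big\}-\widehat\sigma^2 .$$

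### 2.4 A modification for Gaussian errors

Suppose the errors are normal with $\sigma\in[1/2,2]$. Index the center of a window by 0, and let $\mathcal H$ be the family of functions
$$\eta(y)=\int t_0\,e^{y\cdot t/\varsigma^2}d\mu(t)\Big/\int e^{y\cdot t/\varsigma^2}d\mu(t),\qquad y\in\mathbb R^d,$$
where $\varsigma\in[1/2,2]$ and $\mu$ is a probability measure on $[0,1]^d$. Let $\mathcal H_n\subset\mathcal H$ be a smallest $n^{-2}$-net for the uniform norm on $[-\log n,\log n]^d$. Let $\widetilde\sigma^2$ be (3) truncated to $[1/4,4]$. On each residue class $U$ modulo $r$, the modified procedure applies the $\eta\in\mathcal H_n$ that minimizes
$$\widehat S(\eta)=\frac1{|U|}\sum_{u\in U}\big(\eta^2-2\xi_u\eta+2\widetilde\sigma^2\partial_0\eta\big)(\xi_{O(u)}).$$

### 2.5 Selection of procedure parameters

We take
$$h=\delta^{1/3},\quad b=\delta^{-1/15},\quad\lambda=b^{-4},\quad a=2b^{1/7},\quad G=\lceil n^{1/(2d)}\rceil .$$
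These values depend only on $n$, $r$ and the bound $P$, and they are the same for all $P\le n$. The estimators (2) and (3) have no tuning parameters.

## 3 Some Statistical Properties

Let $\mathcal Q(B)$ be the set of error densities $q$ with mean 0 and fourth moment at most $B$, such that $q(t)$ and $tq(t)$ have total variation at most $B$. For suitable $B$ it contains normal, uniform, Laplace and centered exponential densities. The characteristic function may have zeros.

Positive constants $C$ and $c$ may depend on $L$, $B$ and $r$, and in Theorem 2(i) on $s$. They never depend on $n$, $P$, $f$ or the particular error law.

**Theorem 1.** *(i) For every $f\in\mathcal F^*(P,L)$, every error law and every real $s$,*
$$E\{\widehat\rho(s)-\rho(s)\}^2\le C(1+|s|)\,\delta^2 .$$
*(ii) If $f\in\mathcal F(P,L)$ and $E\varepsilon^4\le B$, then*
$$E(\widehat\sigma^2-\sigma^2)^2\le C\delta^2,\qquad E|\widehat\Psi(s)-\Psi(s)|^2\le C(1+|s|)^2\delta^{4/3}.$$

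**Theorem 2.** *The following hold for all sufficiently large $n$.*

*(i) Fix $s\ne0$. For every $3\le P\le n^2$, every estimator of $\rho(s)$ has mean squared error at least $c\delta^2$ for some $f\in\mathcal F^*(P,0)$ and some error law.*

*(ii) Every estimator of $\sigma^2$ has mean squared error at least $c/n$ for some $f\in\mathcal F(3,0)$ and normal errors with some $\sigma\in[1,2]$.*

Thus (2) is rate-optimal over $\mathcal F^*(P,L)$ for all $3\le P\le n^2$, and (3) is rate-optimal over $\mathcal F(P,L)$ for $3\le P\le n$. In the worst case, $n^2$ pixels in three regions of arbitrary shape determine the noise level only as well as $n$ observations of pure noise.

**Theorem 3.** *Let $f\in\mathcal F(P,L)$ and $q\in\mathcal Q(B)$.*

*(i) The blind clustering procedure satisfies*
$$\mathcal E_r(\widehat f)\le C\big(\delta^{1/35}+n^{-1/(2d)}\big).$$

*(ii) For every measurable denoiser $D$ with values in $[0,1]^\Omega$, we have $|E\widehat R(D)-R(D)|\le C\delta^{1/35}$.*

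*(iii) For fixed $r$, $L$ and $B\ge10$, the minimax excess risk over $\mathcal F(P,L)\times\mathcal Q(B)$ tends to 0 if and only if $P=o(n^2)$.*

**Theorem 4.** *Let the errors be normal with unknown $\sigma\in[1/2,2]$.*

*(i) For every $f\in\mathcal F(P,L)$, the procedure of Section 2.4 satisfies $\mathcal E_r\le C\delta^2$. If $\widetilde\sigma$ is replaced by the true $\sigma$, then $\mathcal E_r\le Cn^{-4/3}\log^{d+1}n$.*

*(ii) There is an absolute constant $r_0$ such that, for fixed $r\ge r_0$, all sufficiently large $n$ and $3\le P\le n$,*
$$\frac cn\le\inf_{\widehat f}\ \sup_{f\in\mathcal F(P,L),\ \sigma\in[1/2,2]}\mathcal E_r(\widehat f)\le\frac Cn .$$

The two parts together show that the rate $1/n$ is caused by not knowing the noise level.

## 4 Concluding Remarks

For planar images, the number of connected regions controls how well details can be separated from i.i.d. noise, whatever the length or shape of the edges. Several questions remain. The exponents in Theorem 3 have not been optimized, and we do not claim that they are sharp. The constant $r_0$ in our proof is very large, and the net in Section 2.4 is a theoretical device. No numerical study is reported. The model excludes signal-dependent noise such as Poisson noise, and a line whose pixels touch only at corners counts as many regions. Finally, both topological facts are special to the plane, so 3-D images need a different argument.

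## Appendix: Proofs

### A.1 Two facts from planar topology

Call an adjacent pair *cut* if its pixels lie in different regions. The *degree* of a block is its number of cut pairs, which is 0, 2, 3 or 4. Blocks of degree at least 3 are *singular*. A block of degree 2 is either split into two pairs or is a *corner*, in which one lone pixel is separated from the other three. The *jump* $J$ of a corner is the intensity of the lone pixel minus that of the opposite pixel. Relating block counts to the Euler number goes back to Gray (1971).

**Lemma 1.** *(a) There are at most $2P$ singular blocks.*

*(b) If $f\in\mathcal F(P,L)$ and $g$ is odd and Lipschitz on $[-1,1]$, then*
$$\Big|\sum_{\rm corners}g(J)\Big|\le C\,{\rm Lip}(g)\,n^2\delta .$$

*Proof.* (a) Let $E_0$ and $E_1$ count the uncut and cut pairs, so $E_0+E_1=2n(n-1)$. Let $N_0$ count the blocks of degree 0. The plane graph formed by the pixels and the uncut pairs has at most $P$ components, and each block of degree 0 is one of its bounded faces. Euler's formula gives $N_0\le E_0-n^2+P$, that is,
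$$E_1\le(n-1)^2-N_0+P-1 .$$
The degrees sum to $2E_1-E_\partial$, where $E_\partial$ counts the cut pairs lying along the border. Therefore
$$E_\partial+\sum_{\rm singular}(\deg-2)=2E_1-2\{(n-1)^2-N_0\}\le2(P-1).\tag{6}$$

(b) We first show that, on a simple lattice path $\pi$ with $\ell$ steps, the numbers of left and right turns differ by at most $C\sqrt\ell$. We use the secant argument of Hopf (1935). The angle of $\pi(t)-\pi(t')$ has a continuous version on the convex set $0\le t'<t\le\ell$. Move $(t',t)$ from $(0,1)$ to $(\ell-1,\ell)$ along $t=t'+1$. The angle then changes by a right angle times the net number of left turns.

Now make the same move by way of $(0,\ell)$. On each leg one end of the secant is fixed, and a step of the other end changes the angle by at most $C$ divided by its distance from the fixed end. The moving end visits distinct lattice points, so the total change is at most $C\sum_{j\le\ell}j^{-1/2}\le C\sqrt\ell$.

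Next, join the centers of two blocks of degree 2 whenever they share a cut pair. This gives disjoint simple paths and cycles. Each end of a path leads to a singular block or to the border, so by (6) there are at most $3P$ paths. No region crosses a cycle, and $j$ disjoint cycles divide the plane into $j+1$ parts, each containing a pixel. Hence there are fewer than $P$ cycles. Cut all these curves into at most $4P+n$ oriented pieces, each with at most $n$ blocks.

Consider a piece with $\ell$ blocks. Let $J_j$ be the left intensity minus the right intensity at the cut pair through which it enters its $j$th block. Then $|J_{j+1}-J_j|\le2L/n$. Put $t_j=1,0,-1$ for a left turn, no turn and a right turn. The curve bends around the lone pixel of a corner, so the jump there is $t_jJ_j+O(L/n)$. Since $g$ is odd, the piece contributes
$$\sum_jt_jg(J_j)+O\{L\,{\rm Lip}(g)\}.$$
The partial sums of the $t_j$ are $O(\sqrt\ell)$. The sequence $g(J_j)$ is bounded by ${\rm Lip}(g)$ and has total variation at most $2L\,{\rm Lip}(g)$. Summation by parts bounds the contribution by $C\,{\rm Lip}(g)\sqrt\ell$. By the Cauchy–Schwarz inequality, the sum of $\sqrt\ell$ over the pieces is at most $n\sqrt{4P+n}\le Cn^2\delta$. ∎

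### A.2 Proof of Theorem 1

A nonsingular block becomes constant on its clusters after its intensities are changed by at most $2L/n$. Singular blocks form a fraction $O(\delta^2)$ of all blocks. Each block meets at most eight others, so every block average below has standard deviation $O(1/n)=O(\delta^2)$, uniformly in $s$. For $V_2$ this needs only four moments, because its summand has degree two in each variable.

(i) By independence and (1),
$$ET_1=\rho(1+\gamma)+O\{(1+|s|)\delta^2\},\qquad ET_2=\rho^2\gamma .$$
Formula (2) returns $\rho$ at $(T_1,T_2)=(\rho(1+\gamma),\rho^2\gamma)$, because the discriminant is then $\rho^2(1-\gamma)^2$. Since $|T_1|\le6$ and $|\sqrt{x_+}-\sqrt{y_+}|^2\le|x-y|$,
$$(\widehat\rho-\rho)^2\le C\{|T_1-\rho(1+\gamma)|+|T_2-\rho^2\gamma|\}.$$
Taking expectations proves (i).

(ii) Write $e_j=f_j-f_{j+1}$ cyclically, and $Q=e_1e_2e_3e_4$. Since $Q$ has degree two in each $f_j$,
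$$EQ(\xi)=\prod_{j=1}^4\Big(1+\frac{\sigma^2}2\partial_j^2\Big)Q=Q-\sigma^2(e_1+e_3)(e_2+e_4)+2\sigma^4=Q+\sigma^2m^2+2\sigma^4 .$$
In a nonsingular block some $|e_j|\le L/n$, so $\langle Q\rangle=O(\delta^2)$. Also $EV_1=\langle m^2\rangle+4\sigma^2$. Hence
$$(EV_1)^2-8EV_2=\langle m^2\rangle^2+O(\delta^2),$$
and
$$E(\widehat\sigma^2-\sigma^2)^2\le{\rm Var}(V_1)+E\big|V_1^2-8V_2-\langle m^2\rangle^2\big|\le C\delta^2 .$$

Let $\beta={\rm Re}(\psi\bar\phi)$, so that $\Psi=\rho\beta-i\rho\rho'/2$. By independence,
$$ET_3=\beta\Big\langle\sum c_{jl}\cos s(f_j-f_l)\Big\rangle+\rho\Big\langle\sum c_{jl}\frac{f_j+f_l}2\cos s(f_j-f_l)\Big\rangle,$$
$$ET_4=\rho\beta\gamma+\rho^2\langle\bar f\cos sm\rangle .$$
Consider a block that is constant on its clusters. If it is a corner, the midpoint of its two intensities is $\bar f+J/4$. Checking the three types of block gives
$$\sum c_{jl}\frac{f_j+f_l}2\cos s(f_j-f_l)=\bar f(1+\cos sm)-\tfrac14J(1-\cos sJ)\,\mathbf 1\{\text{corner}\}.$$
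The last term is odd in $J$, so by Lemma 1(b) its average is $O\{(1+|s|)\delta\}$. Therefore
$$\rho\,ET_3-ET_4-\rho^2\langle\bar f\rangle=\rho\beta+O\{(1+|s|)\delta\}.$$
By (i), the real part of (4) has $L^2$ error $O\{(1+|s|)\delta\}$. Since $|\rho'|$ and $|\rho'''|$ are bounded, the imaginary part has $L^2$ error $O\{(1+|s|)\delta/h+h^2\}$. Taking $h=\delta^{1/3}$ completes the proof. ∎

### A.3 Proof of Theorem 3

**The kernel.** Define $K$ by (5) with the true $\Psi$ and $\rho$. Since $|\Psi|\le\sigma\rho^{3/2}$, we have $\|K\|_2\le C\sqrt{b/\lambda}=Cb^{5/2}$. The same inequality shows that the multipliers of $\widehat K$ and $K$ differ by at most
$$\lambda^{-2}\big(|\widehat\Psi-\Psi|+2\sigma|\widehat\rho-\rho|\big).$$
By Plancherel's identity and Theorem 1,
$$E\|\widehat K-K\|_2\le C\lambda^{-2}b^{3/2}\delta^{2/3}=Cb^{-1/2}.\tag{7}$$

Let $q_1(t)=tq(t)$. The Fourier transform of $K*q-q_1$ is bounded by $|\psi|\,\mathbf 1\{\rho<\lambda\text{ or }|s|>b\}$. Bounded variation gives $|\psi(s)|\le B/|s|$, so $\int_{|s|>b}|\psi|^2\le C/b$.

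For the set where $\rho$ is small, let $x$ be the real or imaginary part of $\phi$, and let $x_*$ be its truncation to $[-\sqrt\lambda,\sqrt\lambda]$. Integration by parts, with $|x'|\le\sigma$ and $|x''|\le\sigma^2$, gives
$$\int_{-b}^b(x')^2\,\mathbf 1\{|x|<\sqrt\lambda\}=\int_{-b}^bx'x_*'\le Cb\sqrt\lambda=C/b .$$
Hence $\|K*q-q_1\|_2\le Cb^{-1/2}$.

For $|g|\le1$, put
$$W_u(g)=\varepsilon_ug(\xi)-\int_{-a}^aK(t-\xi_u)g(\xi^{u\to t})\,dt .$$
Given the other pixels, the integral has mean $\int_{-a}^a(K*q)(t-f_u)\,g(\xi^{u\to t})\,dt$. The first term has conditional mean $\int q_1(t-f_u)\,g(\xi^{u\to t})\,dt$. Thus
$$|EW_u(g)|\le\sqrt{2a}\,\|K*q-q_1\|_2+E|\varepsilon|\mathbf 1\{|\varepsilon|>a/2\}\le Cb^{-3/7}=C\delta^{1/35}.\tag{8}$$

**Part (ii).** The quantity $\mathcal S_ug-f_ug(\xi)$ differs from $W_u(g)$ by at most $\sqrt{2a}\|\widehat K-K\|_2$. By (7), this bound has mean $O(\delta^{1/35})$. Now apply (8) with $g=D_u$, together with $E\xi_u^2=f_u^2+\sigma^2$ and Theorem 1(ii).

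**Part (i).** Write
$$N_c=\sum_ug_{u,c},\qquad F_c=\sum_uf_ug_{u,c},\qquad\widehat F_c=\sum_u\mathcal S_ug_{u,c}.$$
Step 3 minimizes $N_ct^2-2\widehat F_ct$ over $t\in[0,1]$. Hence, for every $[0,1]$-valued filter $\eta$ that is constant on clusters,
$$\sum_u(\widehat f_u-f_u)^2-\sum_u(\eta_u-f_u)^2\le2\sum_c|\widehat F_c-F_c| .$$
Because $\sum_cg_{u,c}=1$,
$$\sum_c|\widehat F_c-F_c|\le n^2\sqrt{2a}\,\|\widehat K-K\|_2+\sum_c\Big|\sum_uW_u(g_{u,c})\Big| .$$
Applying (8) to $\sum_c\pm g_{u,c}$ gives $\sum_c|EW_u(g_{u,c})|\le C\delta^{1/35}$.

Also $\sum_c|W_u(g_{u,c})|\le|\varepsilon_u|+\sqrt{2a}\|K\|_2$, and terms with disjoint windows are independent. It follows that
$$\sum_c{\rm Var}\Big\{\sum_uW_u(g_{u,c})\Big\}\le Cn^2b^6 .$$
There are at most $r^2(2G^2+1)^d\le Cn$ clusters. The standard deviations therefore sum to at most $Cn^{3/2}b^3\le Cn^2\delta^{4/5}$. Altogether, $R(\widehat f)\le R(\eta)+C\delta^{1/35}$.

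It remains to compare with an arbitrary filter, which we may truncate to $[0,1]$. Redraw each entry of its input uniformly within its bin, sending the unbounded bin to a fixed point. This changes the law of an entry by at most $B/G+\Pr(|\xi_u|\ge G)\le C/G$ in total variation, so it changes the risk by at most $Cd/G$. Averaging over the redrawing gives a filter that is constant on clusters, and by Jensen's inequality does not increase the risk. This proves (i).

**Part (iii).** The minimax excess risk is nonnegative, since the oracle has zero risk on a constant image. Sufficiency therefore follows from (i).

Suppose that $P\ge8pn^2$ along a subsequence, for a fixed $p\in(0,1/8]$. Compare two models.

- The $f_u$ are i.i.d. Bernoulli($p$), and the errors are $N(0,1)$.
- The image is $f\equiv p$, and each error is a centered Bernoulli($p$) variable plus an independent $N(0,1)$ variable.

The observations have the same law in both models, and both error laws lie in $\mathcal Q(10)$. Making one pixel a region of its own adds at most four regions. So the first image belongs to $\mathcal F(P,0)$ with probability tending to 1.

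Let $\eta(\xi_u)=E(f_u\mid\xi_u)$ in the first model, and assume without loss of generality that $\widehat f$ takes values in $[0,1]$. The average excess risk in the first model is at least $n^{-2}\sum_uE\{\widehat f_u-\eta(\xi_u)\}^2$. In the second it equals $n^{-2}\sum_uE(\widehat f_u-p)^2$. The sum is at least ${\rm Var}\{\eta(\xi_u)\}/2>0$, and images outside the class contribute $o(1)$. ∎

### A.4 Proof of Theorem 4(i)

We bound $|\mathcal H_n|$ by moment matching, as in Ghosal and van der Vaart (2001). On $[-\log n,\log n]^d$, the exponents in the definition of $\eta$ are at most $4d\log n$ in absolute value, so the denominator is at least $n^{-4d}$. Replace the exponential by its Taylor polynomial of degree $C\log n$. Then $\eta$ is determined to within $n^{-2}$ by $\varsigma$ and $O(\log^dn)$ moments of $\mu$, each given to precision $n^{-C}$. Thus $\log|\mathcal H_n|\le CH$, where $H=\log^{d+1}n$.

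Fix a residue class $U$, which has at least $cn^2$ pixels, and write ${\rm av}$ for the average over $u\in U$. The optimal filter $\eta^*$ on $U$ is the posterior mean under the empirical distribution of the true windows, so $\eta^*\in\mathcal H$. For $\eta\in\mathcal H_n$, put $g=\eta-\eta^*$, $\|g\|^2={\rm av}\,Eg(\xi_{O(u)})^2$, and
$$A_1={\rm av}\{(\eta-f_u)^2-(\eta^*-f_u)^2\},\qquad A_2={\rm av}\,\varepsilon_ug,\qquad A_3={\rm av}\,\partial_0g .$$
Then $\widehat S(\eta)-\widehat S(\eta^*)=A_1-2A_2+2\widetilde\sigma^2A_3$. Orthogonality and Stein's identity give
$$EA_1=\|g\|^2,\qquad EA_2=\sigma^2EA_3,\qquad|EA_2|\le\sigma\|g\| .$$

For members of $\mathcal H$, the derivatives $\partial_0\eta$ and $\partial_0^2\eta$ are bounded multiples of cumulants of a variable in $[0,1]$. Hence $g$, $\partial_0g$ and $\partial_0^2g$ are uniformly bounded. Integration by parts gives
$${\rm av}\,E(\partial_0g)^2={\rm av}\,E\,g\,(\sigma^{-2}\varepsilon_u\partial_0g-\partial_0^2g)\le C\|g\| .$$
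Together with the Cauchy–Schwarz inequality for $A_2$, this shows that the summands of each $A_l$ have average $j$th absolute moment at most $C^jj!\,\|g\|$ for all $j\ge2$.

Split $U$ into boundedly many sets, within each of which the windows are disjoint. Apply Bernstein's inequality and a union bound. With probability at least $1-n^{-2}$, for all $\eta\in\mathcal H_n$ and $l=1,2,3$,
$$|A_l-EA_l|\le C\Big(\frac{\sqrt{\|g\|H}}n+\frac H{n^2}\Big)\le\frac{\|g\|^2}{50}+CHn^{-4/3}.$$
On this event, both $A_1$ and $\widehat S(\eta)-\widehat S(\eta^*)$ differ from $\|g\|^2$ by at most $\frac12\|g\|^2+C\Gamma$, where
$$\Gamma=(\widetilde\sigma^2-\sigma^2)^2+Hn^{-4/3}.$$
Some member of the net has $\|g\|\le Cn^{-2}$. The minimizer of $\widehat S$ therefore has $\|g\|^2\le C\Gamma$, and hence $A_1\le C\Gamma$. Off this event $A_1\le1$. The expectation of $A_1$ at the minimizer is the excess risk on $U$. Both claims now follow, the first by Theorem 1(ii). ∎

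### A.5 Two random images with three regions

The lower bounds require white noise to be hidden at almost every pixel without disconnecting any region. Fix $r\ge r_0=10^6$, and call a pixel *interior* if it is at distance at least $10r$ from the border. Only $O(n)$ pixels are not interior.

**Lemma 2.** *For large $n$, there are random arrays $z^0,z^1\in\{-1,0,1\}^\Omega$, with covariance matrices $\Sigma^0,\Sigma^1$, and an absolute constant $\tau\in(0,1)$, such that:*

*(a) the three level sets of each $z^k$ are connected;*

*(b) the restrictions of $z^k$ to two sets more than $r$ apart are independent;*

*(c) $Ez^0=Ez^1$ and $\Sigma^1-\Sigma^0={\rm diag}(\tau_u)$, where $0\le\tau_u\le1$, and $\tau_u=\tau$ for interior $u$;*

*(d) for interior $u$, the means vanish within distance $r$ of $u$, all third joint cumulants involving $z^k_u$ vanish, and $\Sigma^k_{u,u+v}$ depends only on $k$, $v$ and $u$ modulo $r$.*

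*Proof.* We first work on $\mathbb Z^2$.

**Random stripes.** Take seven square grids of mesh $r$, shifted by $(jr/7,jr/7)$ for $j=0,\dots,6$. For each cell $Q$ of each grid, let
$$w_Q(u)=\min\big\{1,\ \big(50\,{\rm dist}(u,Q^c)/r-1\big)_+\big\}.$$
Let the $U_Q$ be independent and uniform on $[0,12)$, and put
$$\Theta(u)=u_2+\sum_Qw_Q(u)U_Q .$$
The sum has Lipschitz constant at most $4200/r<1/100$.

Define $S$ by $S=0$ on $[-\frac32,\frac32)$, $S=1$ on $[\frac32,\frac92)$, and $S(t+6)=-S(t)$. Color $u$ with $S(\Theta(u))$. The stripe $\{3j-\frac32\le\Theta<3j+\frac32\}$ meets each column in an interval. This interval contains a pixel with $|\Theta-3j|\le0.51$, and the horizontal neighbors of that pixel lie in the same stripe. Hence every stripe is connected.

**Local changes.** Give the pixels independent uniform marks. Call $u$ *active* if $\Theta(u)$ is within $1/4$ of a multiple of 6 and its mark is the largest within distance 8. Active pixels are more than 8 apart. Within distance 4 of an active pixel, taken as the origin, rows $-1,0,1$ have color 0, while rows $2$ and $-2$ have opposite nonzero colors.

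At each active pixel, independently, choose a fair sign $\omega$ and let
$$A_0=\{(0,0)\},\qquad A_1=\{(0,\omega)\},\qquad A_2=\{(1,\omega),(1,0)\}.$$
Independently of $\omega$, choose $I$ uniformly from
$$\{1\},\ \{2\},\ \{0,1,2\}\quad\text{if }k=0,\qquad\qquad\{0,1\},\ \{0,2\},\ \{1,2\}\quad\text{if }k=1 .$$
Give the pixels of $\bigcup_{j\in I}A_j$ the color of row $2\omega$. Because $I\ne\{0\}$, they are all connected to that row. The zero stripe stays connected through column $-1$, row $-\omega$ and column 2, and every unchanged pixel of $A_0\cup A_1\cup A_2$ is adjacent to this frame.

Under both laws, $\Pr(1\in I)=\Pr(2\in I)=2/3$, and each pair of indices lies in $I$ with probability $1/3$. Among the first two moments, only $\Pr(0\in I)$ changes, from $1/3$ to $2/3$. The central pixel has conditional mean 0 under both laws, because $\omega$ is fair. Given $\Theta$ and the marks, all first and second moments of the two arrays therefore agree, except that $E(z_u^k)^2$ rises by $1/3$ at each active $u$. This gives (c) with $\tau_u=\Pr(u\text{ is active})/3$.

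The color of $u$ depends only on $\Theta$ and the choices $(\omega,I)$ within distance 1, and on the marks within distance 9. Each $w_Q$ has support of diameter at most $24r/25$. This gives (b).

**Symmetry.** A pixel lies within $r/20$ of the lines of at most two grids, one in each direction. For any three pixels, there is therefore a grid whose lines are farther than $r/20$ from all of them. Near these pixels, the weights of the cells of that grid containing them equal 1. Adding a constant modulo 12 to all the $U_Q$ of that grid preserves their law. Hence the joint law of any three colors is unchanged when a constant is added to $\Theta$.

Adding 6 reverses all colors, so moments of orders one and three vanish. A shift by an element of $r\mathbb Z^2$ changes the law of $\Theta$ only by an added constant, so the covariance is periodic. Moreover $\Theta(u)$ is uniform modulo 12, so $\tau_u=\tau:=1/(36\cdot17^2)$.

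**The border.** Keep only the cells and active pixels that lie inside $\Omega$ at distance at least $r$ from its border. The stripes near the border are then straight and nonrandom, and nothing changes within $5r$ of an interior pixel.

Color column 1 with $+1$ and column $n$ with $-1$. Replace $-1$ by 0 in column 2, and $+1$ by 0 in column $n-1$. The positive stripes are now joined on the left, the negative stripes are joined on the right, and the zero stripes form a single snake. This gives (a). The arguments for (b) and (c) are unaffected. For (d), note that by (b) a third cumulant vanishes unless its pixels are within $2r$ of each other. ∎

### A.6 A normal approximation

**Lemma 3.** *Let $X=z^k-Ez^k$ and $\Sigma=\Sigma^k$. Let $Z$ be an independent standard normal array, and let $Y=\Delta X+Z$ with $0<\Delta\le1$. Then*

*(a) $\big\|E(X_u\mid Y)-\Delta\sum_v\Sigma_{uv}Y_v\big\|_{L^2}\le C\Delta^2$ for every $u$;*

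*(b) the total variation distance between the law of $Y$ and $N(0,I+\Delta^2\Sigma)$ is at most $C(n\Delta^4+\sqrt n\,\Delta^3)$.*

*Proof.* We use the local expansion familiar from Stein's method (Chen et al. 2011). Let $F$ be measurable with $|F|\le1$, let $g(y)=EF(y+Z)$, and let $0<\theta\le1$. Fix $u$.

By a *local term* we mean a sum of boundedly many expressions, or averages of expressions, of the form
$$E\{c(X)\,\partial^\alpha g(\theta X-e(X))\}.$$
Here $1\le|\alpha|\le4$, both $c$ and $e$ are bounded, and both $\alpha$ and $e$ are supported within $3r$ of $u$. If $\varphi$ is the density of $Z$, then
$$\partial^\alpha g(y-e)=E\Big\{F(y+Z)\,(-1)^{|\alpha|}\frac{\partial^\alpha\varphi(Z+e)}{\varphi(Z)}\Big\}.$$
A local term therefore equals $E\{F(\theta X+Z)\zeta_u\}$, where $\zeta_u$ does not depend on $F$. Given $X$, the variable $\zeta_u$ has mean 0 and bounded variance, and it involves $Z$ only within $3r$ of $u$.

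For $G=g$ or $G=\partial_ug$, we claim that
$$E\{X_uG(\theta X)\}=\theta\sum_v\Sigma_{uv}E\,\partial_vG(\theta X)+\theta^{j(u)}\times(\text{local term}),\tag{9}$$
where $j(u)=3$ for interior $u$ and $j(u)=2$ otherwise.

Let $B_l$ be the set of pixels within $lr$ of $u$, and let $X^{(l)}$ be $X$ with its entries in $B_l$ set to 0. Use Taylor's formula with integral remainder, first around $\theta X^{(1)}$ and then, in the first-order term, around $\theta X^{(2)}$. Finally move the argument of each second derivative to $\theta X^{(3)}$. Up to $\theta^3$ times a local term, the left side of (9) becomes
$$E\{X_uG(\theta X^{(1)})\}+\theta\sum_{v\in B_1}E\{X_uX_v\partial_vG(\theta X^{(2)})\}+\theta^2\!\!\sum_{v\in B_1,\,w\in B_2}\!\!c_{w}\,E\{X_uX_vX_w\partial_{vw}G(\theta X^{(3)})\},$$
where $c_w=1/2$ for $w\in B_1$ and $c_w=1$ otherwise.

By Lemma 2(b), each expectation factors. The first is zero. The last sum is zero for interior $u$, and is a local term otherwise. The middle term is $\theta\sum_v\Sigma_{uv}E\,\partial_vG(\theta X^{(2)})$. Up to $\theta^2$ times a local term,
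$$E\,\partial_vG(\theta X)-E\,\partial_vG(\theta X^{(2)})=\theta\sum_{w\in B_2}E\{X_w\partial_{vw}G(\theta X^{(3)})\}=0 .$$
This proves (9).

For (a), take $G=g$ and $\theta=\Delta$. Since $F$ is arbitrary, (9) says that
$$E(X_u\mid Y)=E\Big(\Delta\sum_v\Sigma_{uv}Z_v+\Delta^{j(u)}\zeta_u\,\Big|\,Y\Big).$$
Substitute $Z_v=Y_v-\Delta X_v$.

For (b), let $X'\sim N(0,\Sigma)$ be independent of $(X,Z)$, and let
$$\chi(t)=Eg\big(\Delta\sqrt t\,X+\Delta\sqrt{1-t}\,X'\big).$$
With $\theta=\Delta\sqrt t$, Gaussian integration by parts gives
$$\chi'(t)=\frac\Delta{2\sqrt t}\sum_u\Big\{E\,X_u\partial_ug-\theta\sum_v\Sigma_{uv}E\,\partial_{uv}g\Big\}.$$
Apply (9) conditionally on $X'$. Given $X$, the $\zeta_u$ are centered, and those more than $6r$ apart are independent. Their sum over the interior pixels has $L^2$ norm $O(n)$, and their sum over the other pixels has norm $O(\sqrt n)$. Thus $|\chi'(t)|\le C(n\Delta^4+\sqrt n\Delta^3)$. Integrate over $t$. ∎

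### A.7 Proofs of Theorem 2 and Theorem 4(ii)

We use Le Cam's method with two priors (Tsybakov 2009, Chapter 2). For Theorem 2, take $r=r_0$.

**Three regions.** Let $\Delta^4=c_0/n$. In model $k\in\{0,1\}$, the image is $f=\frac12+\Delta z^k\in\mathcal F(3,0)$ and the errors are $N(0,\sigma_k^2)$, where
$$\sigma_0^2=1+\tau\Delta^2,\qquad\sigma_1^2=1 .$$
Apply Lemma 3(b) with $\Delta/\sigma_k$. The law $\mathbb P_k$ of the observations is within $Cc_0+o(1)$ of a normal law with covariance $\sigma_k^2I+\Delta^2\Sigma^k$.

These two normal laws have the same mean. Their covariances are at least $I$, and differ only in $O(n)$ diagonal entries, each by at most $\Delta^2$. Their Kullback–Leibler divergence is therefore $O(n\Delta^4)=O(c_0)$. For small $c_0$ and large $n$, the total variation distance between $\mathbb P_0$ and $\mathbb P_1$ is at most $1/2$.

Both $\sigma^2$ and $\rho(s)=e^{-\sigma^2s^2}$ differ by at least $c\Delta^2$ between the models. This proves Theorem 2(ii), and Theorem 2(i) for $P\le n$.

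**Theorem 4(ii).** The upper bound follows from part (i). For the lower bound, write $|x|^2=n^{-2}\sum_ux_u^2$. Let $\eta^k$ be the filter of range $r$ that is given at interior pixels by
$$\eta^k_u=\tfrac12+\Delta^2\sum_v\Sigma^k_{uv}\big(\xi_v-\tfrac12\big),$$
with its coefficients extended periodically to all pixels. Let $\mu^k$ be the posterior mean of $f$ in model $k$.

By Lemma 3(a), $\mu^k_u-\eta^k_u$ has $L^2$ norm $O(\Delta^3)$ at interior pixels. At the other pixels its norm is $O(\Delta)$. Hence
$$E_k|\mu^k-\eta^k|^2=O(\Delta^6+\Delta^2/n)=o(1/n).$$
The average excess risk of any $\widehat f$ in model $k$ is thus at least
$$E_k|\widehat f-\mu^k|^2-E_k|\eta^k-\mu^k|^2\ge\tfrac12E_k|\widehat f-\eta^k|^2-o(1/n).$$
Now $\eta^1-\eta^0=\tau\Delta^2(\xi-\frac12)$, and $|\xi-\frac12|^2\ge\frac12$ with probability tending to 1 in both models. Therefore
$$\sum_{k=0}^1E_k|\widehat f-\eta^k|^2\ge\frac12\int|\eta^1-\eta^0|^2\min(d\mathbb P_0,d\mathbb P_1)\ge\frac{\tau^2\Delta^4}4\Big\{\frac12-o(1)\Big\}\ge\frac cn .$$

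**Theorem 2(i) for $n\le P\le n^2$.** We alter a few pixels so that the two laws become identical. Matching characteristic functions on a band of frequencies is a known device (for example, Cai and Jin 2010).

Choose a symmetric Schwartz density $q$ whose characteristic function $\phi$ vanishes outside $[-2|s|,2|s|]$ and is nonzero at $s$. For instance, let $\phi$ be the normalized self-convolution of a smooth even bump. Choose also a real finite signed measure $\nu$ with
$$\int e^{itx}d\nu(x)=it\qquad\text{for }|t|\le2|s| .$$
Such a measure is obtained by multiplying $it$ by a smooth even cutoff and inverting. Its total mass is 0.

We use the following bound from Féray et al. (2016, Chapter 9). For variables bounded by 1 that have a dependency graph, a joint cumulant of order $j$ is at most $2^{j-1}$ times a number of spanning trees, in absolute value. The trees are those of the graph on its $j$ arguments in which equal or neighboring variables are joined. By Lemma 2(b) and Cayley's formula, the joint cumulants $\kappa_k$ of $z^k$ satisfy
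$$\sum_{u_1,\dots,u_j}|\kappa_k(u_1,\dots,u_j)|\le n^2\,j^{j-2}(2d)^{j-1}\le n^2C^jj!\,.\tag{10}$$

Let $\Delta^4=c_0P/n^2$ with $c_0$ small, and let $\Phi_k$ be the characteristic function of $\Delta z^k$. By (10), the cumulant series of $\Phi_k$ converges absolutely on the complex polydisc $\max_u|t_u|\le2|s|$. Its exponential equals $\Phi_k$ there by analytic continuation. Consider the series
$$\log\Phi_1(t)-\log\Phi_0(t)+\tfrac12\tau\Delta^2\sum_ut_u^2.\tag{11}$$
By Lemma 2(c) and (d), it has no linear terms, and only $O(n)$ terms of orders two and three.

Replace each monomial $(it_{u_1})\cdots(it_{u_j})$ in (11) by the convolution of $j$ copies of $\nu$, placed on the coordinate axes $u_1,\dots,u_j$. This gives a real finite signed measure $\Pi$ on $\mathbb R^\Omega$, with total mass 0, whose Fourier transform equals (11) on the cube $\max_u|t_u|\le2|s|$. A term of order $j$ is carried by arrays with at most $j$ nonzero entries. By (10), for small $c_0$,
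$$\int\#\{u:x_u\ne0\}\,d|\Pi|(x)\le Cn\Delta^2+Cn^2\sum_{j\ge4}j\,(C\Delta\|\nu\|)^j\le\frac P{100}.$$

Write the Jordan decomposition as $\Pi=\Pi_0-\Pi_1$. The two parts have equal mass. Let $D^k$ be a compound Poisson array with jump measure $\Pi_k$, independent of $z^k$. In model $k$ the image is $\Delta z^k+D^k$. The error law is $q*N(0,\tau\Delta^2)$ for $k=0$, and $q$ for $k=1$.

By (11), the characteristic functions of the observations agree on the cube, and both vanish outside it. The observations therefore have the same law in the two models.

By Markov's inequality, $D^k$ alters at most $P/10$ pixels with probability at least $0.9$. The image then has at most $3+4P/10\le P$ regions, and so belongs to $\mathcal F^*(P,0)$. After each prior is conditioned on this event, the two laws are within $0.2$ in total variation. The values of $\rho(s)$ differ by
$$|\phi(s)|^2\big(1-e^{-\tau\Delta^2s^2}\big)\ge c\Delta^2 .$$
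Le Cam's method gives the lower bound $c\Delta^4$, which is of order $P/n^2=\delta^2$. ∎
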